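# Locating jumps and sharp cusps of unknown shape by learning across wavelet scales

Claude

*Autonomous unpublished manuscript*

## Summary

A function with a jump, or a cusp of exponent α < 1, is observed in Gaussian white noise. The exponent and the shape are unknown. The shape may change from scale to scale, subject to a lower bound on the increments and matching upper bounds on the increments and the derivative. We construct a randomized estimate of the location that uses coarse-scale wavelet coefficients as templates for fine-scale ones.

When the normalized risk is averaged over the logarithm of the noise level, this single estimate is asymptotically as accurate, at every such cusp, as any fixed wavelet rule operating at multiples of the critical scale. It attains the exact minimax constant for this averaged risk simultaneously on all closed dilation-invariant classes of shapes, and its confidence interval has asymptotically exact averaged coverage. No averaging is needed for shapes that are self-similar in law. For α < 1/2, the estimate matches on average the Pitman estimate that knows the shape, provided the succession of shapes has zero entropy. For shapes driven by a stationary binary sequence, zero entropy is also necessary.

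*Some key words:* adaptive estimation; compound decision; confidence interval; entropy; exact minimax constant; jump; Pitman estimate; sharp cusp; white noise model.

## 1. Introduction

Wang (1995) located jumps and sharp cusps by maximizing a wavelet transformation of noisy data. His cusps are defined by an inequality, so their shape is unspecified. His scale depends on the exponent of the cusp, and the limit of his normalized error depends on the wavelet. He left open the choice of wavelet and scale from the data. Behind this lies a more basic question: how accurately can a singularity be located when its shape is unknown?

Most nonparametric work concerns rates. Korostelev (1987) found the optimal rate for a jump, and Loader (1996) recovered the parametric limit law for a jump on an unknown smooth background. Raimondo (1998) removed the logarithm from Wang's rate. Goldenshluger, Tsybakov & Zeevi (2006) obtained faster rates for exponents above 1/2 when the singularity has additional structure. Exact efficiency is known when the signal is a power cusp specified up to its location (Ibragimov & Has'minskii, 1981; Chernoyarov, Dachian & Kutoyants, 2018; Kordzakhia, Kutoyants, Novikov & Hin, 2017). In the related problem of locating a symmetric density, Wang & Gao (2026) adapt to the shape at the level of rates. We know of no efficiency theory for cusps whose shape need not converge under magnification.

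This paper gives one. The cusp is seen almost without noise at the many scales above the critical one, so these scales can serve as a training sample. They need not resemble each other, and we make no probabilistic assumption about them. The optimal constant turns out to be a Bayes risk under the empirical law of the shapes seen while zooming in.

Several ideas are borrowed. Competing with an empirical prior is the compound decision principle of Robbins (1951); see Feder, Merhav & Gutman (1992) for individual sequences and Zhang (2005) for pooling within a wavelet level. The zooming process is a scenery flow (Bedford & Fisher, 1997; Hochman, 2010). Following maxima across scales is due to Mallat & Hwang (1992), and matching patches across scales is used in imaging (Glasner, Bagon & Irani, 2009). Our random memory length adapts a device of Drucker (2013) and Qiao & Valiant (2019). The link between zero entropy and perfect filtering goes back to Furstenberg (1967).

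Sections 2 and 3 define the model and the optimal constant. Section 4 describes the method and Section 5 states the theorems. Examples and remarks follow in Sections 6 and 7, and all proofs are in the Appendix.

## 2. The white noise model

We observe
$$Y(dx)=f(x)\,dx+\tau W(dx),\qquad 0\le x\le 1, \tag{1}$$
where $W$ is a standard Wiener process and $\tau$ is known.

Fix $0\le\alpha<1$, $0<K<L$ and $0<\rho<\min(1/2,1-\alpha)$. The method uses none of these constants. A *profile* is a locally Lipschitz function $G$ on $\mathbb R\setminus\{0\}$ such that
$$|G(u)|\le L|u|^{\alpha},\qquad |G'(u)|\le L|u|^{\alpha-1}, \tag{2}$$
and
$$\begin{cases}|G(u)|\ge K|u|^\alpha\ \text{ for all }u>0\text{ or for all }u<0, &\text{if }\alpha>0,\\ |G(u)-G(-v)|\ge K\ \text{ for all }u,v>0,&\text{if }\alpha=0.\end{cases} \tag{3}$$
Condition (3) is Wang's cusp condition, and (2) is a quantitative form of differentiability away from the cusp. By the Arzelà–Ascoli theorem, the set $\mathcal K$ of profiles is compact in $L^2_{\rm loc}$.

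Let $\mathcal F$ consist of the functions
$$f(x)=G(x-\theta)+g(x),\qquad G\in\mathcal K,\quad \rho\le\theta\le1-\rho, \tag{4}$$
where $g$ is absolutely continuous and $|g'(x)|\le L|x-\theta|^{\alpha+\rho-1}$. Thus $g$ may contain a Lipschitz background and a weaker singularity at $\theta$. Write $\mathcal F(\Omega)$ when $G$ is restricted to $\Omega\subset\mathcal K$.

Magnification acts continuously on $\mathcal K$ by
$$G_t(u)=e^{\alpha t}G(e^{-t}u),\qquad t\in\mathbb R .$$
For a probability measure $\nu$ on $\mathcal K$, let $\nu_t$ be its image. Sets and measures preserved by all magnifications are called *invariant*. The *limit laws* of $G$ are the weak limit points of $T^{-1}\int_0^T\delta_{G_t}\,dt$ as $T\to\infty$. Every profile has at least one limit law, and all limit laws are invariant.

Put
$$H=\alpha+\tfrac12,\qquad s=\tau^{1/H},\qquad t=\log(1/s).$$
We call $s$ the critical scale and index the noise level by $t$. The normalized risk of an estimate $\bar\theta$ is
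$$R_t(\bar\theta,f)=s^{-2}E(\bar\theta-\theta)^2 .$$

## 3. Wavelet rules and the optimal constant

Suppose that $\theta=x+sV$. Apart from an additive constant and a vanishing remainder, the rescaled data $\tau^{-1}s^{-1/2}Y(x+s\,du)$ follow the model
$$Z(du)=F(u-V)\,du+W(du),\qquad u\in\mathbb R, \tag{5}$$
with $F=G_t$.

By a wavelet we mean any compactly supported $\psi\in L^2$ with integral zero, and we write $Z(\psi)=\int\psi\,dZ$. A *rule* $\phi$ is a bounded Lipschitz function of finitely many such coefficients. Choosing a rule amounts to choosing wavelets, their scales as multiples of $s$, and a way of combining them.

Let $r_{M,\phi}(F)=E(\phi-V)^2$ when $V$ is uniform on $[-M,M]$. This is the risk of a competitor who is told $\alpha$ and an interval of length $2Ms$ containing $\theta$. It is continuous in $F$. Define
$$B_M(\nu)=\inf_\phi\int r_{M,\phi}\,d\nu,\qquad B(\nu)=\lim_{M\to\infty}B_M(\nu). \tag{6}$$
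Rules are dense among square-integrable functions of the coefficients, so $B_M(\nu)$ is the Bayes risk based on all wavelet coefficients when $F\sim\nu$. Lemma 3 shows that the limit exists and that
$$B_M(\nu)\le B(\nu)\le B_M(\nu)+CM^{-2/5}\qquad(M\ge1). \tag{7}$$
Throughout, $C$ and $c$ are positive constants depending only on $\alpha,K,L,\rho$. By (6) and (7), $B$ is bounded and upper semicontinuous.

If $G$ has the single limit law $\mu$, then $B(\mu)$ is the best long-run risk obtainable by choosing the rule in hindsight for this particular cusp, as the information about the interval is withdrawn.

## 4. The method

Let
$$DY(a,x)=a^{-1/2}\{Y[x,x+a]-Y[x-a,x]\}$$
be the Haar transformation. Put
$$\ell=\log(1/\tau),\qquad N=\lfloor(\log\ell)/10\rfloor,\qquad\lambda=\exp(N^2),$$
and let $n$ be the largest power of two with $n^9\le\log N$. Let $X(x,b)$ be the vector of the $n^3-1$ orthonormal Haar wavelet coefficients of $Y$ on $[x-2b,x+2b]$ at the first $\log_2(n^3)$ levels.

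*Step 1: the scale.* With $a=\tau^{1/2}$, let $x_*$ maximize $|DY(a,x)|$ over $a\mathbb Z\cap[a,1-a]$. Let $\hat H$ be $\log|DY(a,x_*)|/\log a$, truncated to $[1/2,3/2]$. Let $\hat s$ be the largest power of two not exceeding $\tau^{1/\hat H}$.

*Step 2: a pilot.* Let $J$ be the least integer with $4^J\hat s\ge\tau^{1/4}$, and set $x_{J+1}=x_*$. For $j=J,\dots,0$, let $x_j$ maximize $|DY(2^j\hat s,x)|$ over those $x\in2^j\hat s\,\mathbb Z$ with $|x-x_{j+1}|\le4^j\hat s$. Put $\tilde\theta=x_0$.

*Step 3: matching across scales.* Draw $k$ uniformly from $\{1,\dots,N\}$, then $\log b$ uniformly from $[\log(n\hat s),\log(n^2\hat s)]$, and then $x$ uniformly from $[\tilde\theta-b,\tilde\theta+b]$. Define a probability density on $[x-b,x+b]$ by
$$\hat\pi(y)\ \propto\ \sum_{m=1}^{2^k}\exp\Big[-\frac1{2\tau^2}\big\|X(x,b)-\lambda^{-m\hat H}X\{\tilde\theta+\lambda^m(x-y),\,\lambda^mb\}\big\|^2\Big]. \tag{8}$$

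*Step 4: output.* With $A=(\log n)^{1/4}$, let $\hat\theta$ be the point of $[0,1]\cap[\tilde\theta-A\hat s,\tilde\theta+A\hat s]$ nearest to the mean of $\hat\pi$. For $0<\gamma<1$, let $\hat C_\gamma$ be the interval between the $\gamma/2$ and $1-\gamma/2$ quantiles of $\hat\pi$.

If a step is undefined, because $\tau$ is large or a window leaves $[0,1]$, take $\hat\theta=1/2$ and $\hat C_\gamma=[0,1]$.

The $m$th term of (8) is the likelihood that the cusp is at $y$ and looks as it does at a scale $\lambda^m$ times coarser. In this way the signal supplies its own matched wavelets.

## 5. Estimation

### 5·1. One jump or sharp cusp

The first theorem holds for each individual cusp. Write $\operatorname{ave}_I$ for the average over $t\in I$.

**Theorem 1.** *Let $I=[T',T]\subset[0,\infty)$ have length at least $T^{1/2}$. As $T\to\infty$, the following hold uniformly over $f\in\mathcal F$ and such intervals.*

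*(a) For every fixed $M\ge1$ and every fixed rule $\phi$,*
$$\operatorname{ave}_IR_t(\hat\theta,f)\le\operatorname{ave}_Ir_{M,\phi}(G_t)+CM^{-2/5}+o(1).$$
*Consequently, along any sequence of functions and intervals with $\operatorname{ave}_I\delta_{G_t}\to\mu$,*
$$\limsup\ \operatorname{ave}_IR_t(\hat\theta,f)\le B(\mu).$$

*(b) We have $\operatorname{ave}_I\operatorname{pr}(\theta\in\hat C_\gamma)\to1-\gamma$. When $t$ is uniform on $I$, the length of $\hat C_\gamma$ is $O_p(s)$.*

The shortest permitted averages involve only noise levels between $\tau$ and $\tau^{1-o(1)}$.

The constant $B(\mu)$ cannot be improved, even by an estimate designed for $\mu$. Let $\bar R_t(\bar\theta,G)$ be the mean of $R_t(\bar\theta,f)$ over $\theta\in[\rho,1-\rho]$ when
$$f(x)=G(x-\theta)-\int_0^1G(y-\theta)\,dy .$$

**Theorem 2.** *(a) As $t\to\infty$, uniformly over all estimates $\bar\theta$ and probability measures $\nu$ on $\mathcal K$,*
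$$\int\bar R_t(\bar\theta,G)\,\nu(dG)\ge B(\nu_t)-o(1).$$

*(b) Let $f\in\mathcal F$ be random and independent of the noise, and let its profile have an invariant law $\mu$. Then, without averaging over $t$,*
$$\limsup_{t\to\infty}ER_t(\hat\theta,f)\le B(\mu),\qquad\operatorname{pr}(\theta\in\hat C_\gamma)\to1-\gamma,$$
*and the length of $\hat C_\gamma$ is $O_p(s)$.*

Thus one estimate is asymptotically Bayes for all self-similar laws on $\mathcal K$ at once. It is also sharply adaptive in the minimax sense.

**Theorem 3.** *For every choice of $\alpha,K,L,\rho$ and every nonempty closed invariant set $\Omega\subset\mathcal K$,*
$$\lim_{T\to\infty}\sup_{f\in\mathcal F(\Omega)}\frac1T\int_0^TR_t(\hat\theta,f)\,dt=\lim_{T\to\infty}\inf_{\bar\theta}\sup_{f\in\mathcal F(\Omega)}\frac1T\int_0^TR_t(\bar\theta,f)\,dt=\max_\mu B(\mu).$$
*The maximum is over invariant probability measures on $\Omega$, and $\bar\theta$ may depend on $\Omega$ and on all the constants. The common value is positive if $\alpha<1/2$ or if $\Omega=\mathcal K$.*

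### 5·2. The price of not knowing the shape

For $\alpha<1/2$, put $P(G)=B(\delta_G)$. We show in the Appendix that this is the risk of the Pitman estimate in (5) with known profile $G$. By Theorem 2(a), even an estimate that knows $G$ has $\bar R_t\ge P(G_t)-o(1)$.

A useful family of profiles is
$$G^\eta(u)=K_1u^\alpha1(u>0)+\sum_{j\in\mathbb Z}\eta_j2^{j\alpha}\varphi(2^{-j}u),\qquad\eta_j\in\{0,1\}. \tag{9}$$
Here $K<K_1<L$, and $\varphi\ne0$ is smooth, supported in $(1,2)$, and small enough that $G^\eta\in\mathcal K$. If $\eta$ is stationary, magnifying $G^\eta$ by an independent uniform $t\in[0,\log2]$ gives an invariant law $\mu^\eta$.

**Theorem 4.** *Let $\alpha<1/2$. Then $P$ is continuous and positive, and for every probability measure $\mu$ on $\mathcal K$,*
$$B(\mu)\ge\int P\,d\mu. \tag{10}$$

*(a) Equality holds if $\mu$ is invariant and has zero Kolmogorov–Sinai entropy under magnification. Hence, if all limit laws of $G$ have zero entropy, every $f\in\mathcal F$ with profile $G$ satisfies*
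$$\limsup_{T\to\infty}\frac1T\int_0^T\{R_t(\hat\theta,f)-P(G_t)\}\,dt\le0 .$$

*(b) Inequality (10) is strict unless the profile is $\mu$-almost surely a function of its restriction to $|u|>1$.*

*(c) For $\mu=\mu^\eta$, equality holds if and only if $\eta$ has zero entropy.*

*(d) The averaging in (a) cannot be removed. For every estimate $\bar\theta$ there is a profile $G$, whose only limit law is a point mass, such that $\limsup_{t\to\infty}\{\bar R_t(\bar\theta,G)-P(G_t)\}>0$.*

### 5·3. Several jumps and sharp cusps

Let $f=f_0+f_1+\dots+f_q$, where $q\ge0$ is unknown and $f_0$ is Lipschitz. Each of $f_1,\dots,f_q$ has the form (4), with its own exponent and profile, at fixed locations $\theta_1<\dots<\theta_q$.

With $a=\tau^{1/2}$, mark the points of $a\mathbb Z\cap[a,1-a]$ at which $|DY(a,x)|>\ell a^{3/2}$. Split them into groups at gaps longer than $\ell^{-1/2}$, and let $\hat q$ be the number of groups. Apply Section 4 to each group, taking $x_*$ to be the maximizer within it. Use the default outputs for any missing group.

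**Theorem 5.** *We have $\operatorname{pr}(\hat q\ne q)=O(\tau^p)$ for every $p$. The conclusions of Theorems 1, 2(b) and 4(a) hold, under their respective conditions, for each $\theta_i$ with its own exponent and profile.*

## 6. Examples

*Power cusps.* Let $G(u)$ be a constant multiple of $|u|^\alpha$ on each half-line. Then $\delta_G$ is invariant, so Theorem 2(b) applies to each fixed $f$. For $\alpha<1/2$,
$$P(G)=\|G(\cdot-1)-G\|^{-2/H}\,E\left\{\frac{\int v\,e^{W^H(v)-|v|^{2H}/2}\,dv}{\int e^{W^H(v)-|v|^{2H}/2}\,dv}\right\}^2,$$
where $W^H$ is standard fractional Brownian motion. This is the parametric efficiency bound of Kordzakhia et al. (2017). For a jump of size $d$ it equals $16\zeta(3)/d^4$ (Rubin & Song, 1995). The bound is attained here without knowing the exponent, the amplitudes or the background. This covers every singularity in Wang's simulated examples, including his unbalanced cusp.

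*Oscillating cusps.* The profile $|u|^\alpha\{2+\cos(\log|u|)\}$ has no limiting shape, but its orbit is periodic. The profile (9) with $\eta_0,\eta_{-1},\dots$ equal to the Thue–Morse sequence is not periodic, but its limit law also has zero entropy. For $0<\alpha<1/2$, both are located on average as accurately as if they were known.

*Random cusps.* Let the $\eta_j$ in (9) be fair coin tosses, with $\alpha<1/2$. No estimate attains the known-shape risk under this law, but $\hat\theta$ attains the best possible risk $B(\mu^\eta)$.

## 7. Concluding remark

The results are asymptotic. The sequences $n$ and $N$ were chosen to shorten the proofs and grow far too slowly for practical use, so finite-sample tuning of (8) remains to be studied. In Theorem 3 the function is held fixed while the noise level varies. We make no claim about the minimax constant when the function may change with $\tau$. Finally, Theorem 4 characterizes equality in (10) within the family (9). For general invariant laws it gives one sufficient and one necessary condition.

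## Appendix

### Proofs

Norms are Euclidean or $L^2$ norms. Terms $o(1)$ are uniform in functions, profiles and priors, but may depend on a fixed rule or test function. Write $\Delta_vG=G(\cdot-v)-G$.

Let $\mathcal E$ be the event that $|W[x,y]|\le\ell(y-x)^{1/2}$ for all subintervals of $[0,1]$ of length at least $\tau^3$. The reflection principle and a union bound over dyadic lengths and positions give $\operatorname{pr}(\mathcal E^c)\le Ce^{-c\ell^2}$. Since $\hat\theta\in[0,1]$, the event $\mathcal E^c$ contributes $o(1)$ to $R_t$.

**Lemma 1.** *There are constants $c_0,C_0$ such that the following hold for $f\in\mathcal F$ and small $a$, and also for $f=G(\cdot-\theta)$ on $\mathbb R$ and all $a>0$.*

*(i) $|Df(a,x)|\le Ca^H(1+|x-\theta|/a)^{\alpha-1}$.*

*(ii) Some $x\in a\mathbb Z$ within $C_0a$ of $\theta$ has $|Df(a,x)|\ge4c_0a^H$.*

*(iii) Suppose that a finite subset of $a\mathbb Z$ contains all lattice points within $C_0a$ of $\theta$, and that $\tau|DW(a,\cdot)|\le c_0a^H$ on it. Then every maximizer of $|DY(a,\cdot)|$ over this subset is within $C_0a$ of $\theta$.*

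*Proof.* First let $g=0$. By invariance of $\mathcal K$ we may take $a=1$, so that $Df$ is the difference of the means over two adjacent unit cells. Then (i) follows from (2).

If $\alpha>0$, the cell containing $\theta$ has mean at most $L$ in modulus. Choose $R$ with $KR^\alpha=L+1$. On the side given by (3), the first cell beyond distance $R$ has mean at least $L+1$ in modulus. One of the intervening differences is therefore at least $1/(R+2)$. If $\alpha=0$, the nearest whole cells on the two sides of $\theta$ have means differing by at least $K$, and at most one cell lies between them. This proves (ii).

The function $g-g(\theta)$ obeys (2) about $\theta$ with exponent $\alpha+\rho$ and constant $L/\rho$. Its contribution is thus at most $C(a+|x-\theta|)^\rho$ times the bound in (i), which preserves (i) and (ii) for small $a$.

Finally, enlarge $C_0$ so that the bound in (i) is at most $c_0a^H$ beyond distance $C_0a$. This gives (iii). □

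**Lemma 2.** *Let $U=(\tilde\theta-\theta)/s$. For small $\tau$ we have $E(U^41_{\mathcal E})\le C$, and on $\mathcal E$,*
$$|\hat H-H|\le C/\ell,\qquad|\log(\hat s/s)|\le C,\qquad|U|\le C\ell^4 .$$

*Proof.* On $\mathcal E$ the noise in Step 1 is at most $2\tau\ell=o(a^H)$. Lemma 1 gives $|x_*-\theta|\le C_0\tau^{1/2}$ and $c\le|DY(a,x_*)|/a^H\le C$. The bounds on $\hat H$ and $\hat s$ follow. In particular $\hat s$ has a bounded number of possible values, and it suffices to analyse Step 2 with each deterministic value $\sigma$.

Call level $j\le J$ bad if $\tau|DW(2^j\sigma,x)|>c_0(2^j\sigma)^H$ for some $x\in2^j\sigma\mathbb Z$ within $2\cdot4^j\sigma$ of $\theta$. Since $H\ge1/2$, this has probability at most $C2^j\exp(-c2^j)$. Let $j^*$ be the largest bad level, or $0$ if there is none. Choose $j_0$ with $2^{j_0}\ge8C_0$.

The inequality $|x_{j+1}-\theta|\le4^j\sigma/2$ holds for $j=J$. If it holds at a level $j\ge j_0$ that is not bad, Lemma 1(iii) gives
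$$|x_j-\theta|\le C_02^j\sigma\le4^{j-1}\sigma/2 .$$
It therefore holds at $j_1=\max(j^*,j_0)$. The remaining moves total at most $(4/3)4^{j_1}\sigma$, so $|U|\le C4^{j^*}$, which has bounded fourth moment. On $\mathcal E$ a bad level satisfies $2^{jH}\le C\ell$, whence $4^{j^*}\le C\ell^4$. □

*The window model.* For $n\le\beta\le n^2$, let $V$ be uniform on $[-\beta,\beta]$. Observe the first $n^3-1$ Haar wavelet coefficients of (5) on $[-2\beta,2\beta]$:
$$z=\xi_F(V)+\varepsilon,\qquad\varepsilon\text{ standard normal}.$$
The vector $z$ determines $Z(\psi)$ for every zero-integral step function on the $n^3$ equal bins of the window. These bins have width at most $4/n$. By (2), for $|v|\le\beta$ and $|\delta|\le1$,
$$\|\xi_F(v)\|\le Cn^3,\qquad\|\xi_F(v+\delta)-\xi_F(v)\|\le Cn|\delta|^{1/2}. \tag{11}$$
For the second bound, use $|\Delta_\delta F|\le C$ on $|u|\le2|\delta|$ and $|\Delta_\delta F|\le C|\delta||u|^{\alpha-1}$ elsewhere.

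Let $\pi_\nu(\cdot\mid z)$ be the posterior density of $V$ when $F\sim\nu$. For a fixed Lipschitz function $\chi$ on $[0,1]$, put
$$w_1(\pi,v)=\{\operatorname{mean}(\pi)-v\}^2,\qquad w_2(\pi,v)=\chi\Big(\int_{-\beta}^v\pi\Big),\qquad w_3(\pi,v)=\operatorname{var}(\pi).$$
Each is bounded by $Cn^4$ and is $Cn^4$-Lipschitz in $\pi\in L^1$, for large $n$. Let $S_i(\nu,F)$ be the expectation of $w_i\{\pi_\nu(\cdot\mid z),V\}$ when the true profile is $F$, and put $S_i(\nu,\nu)=\int S_i(\nu,F)\,\nu(dF)$. Under a correct prior, the posterior distribution function evaluated at $V$ is uniform, and the mean posterior variance is the Bayes risk. Hence
$$S_2(\nu,\nu)=\int_0^1\chi,\qquad S_3(\nu,\nu)=S_1(\nu,\nu). \tag{12}$$

**Lemma 3.** *For fixed $M\ge1$ and $\phi$, as $n\to\infty$, uniformly in $\beta$ and $\nu$,*
$$S_1(\nu,\nu)\le\int r_{M,\phi}\,d\nu+CM^{-2/5}+o(1).$$
*Moreover, the limit in (6) exists and (7) holds.*

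*Proof.* Since $S_1(\nu,\nu)$ is a Bayes risk, it suffices to exhibit one function of $z$ with the stated risk.

Choose $\sigma\in[1,2]$ to be a multiple of the bin width. Run Step 2 on $Z$ with $\sigma$ in place of $\hat s$, with $x_{J+1}=0$, and with $J$ least such that $4^J\sigma\ge2\beta$. Restrict the searches to $|x|\le3\beta/2$. All scales used are $O(\beta^{1/2})$, so the statistics are functions of $z$, and the restriction removes no point required by Lemma 1(iii). The proof of Lemma 2 gives an estimate $\tilde V$ with $E(\tilde V-V)^4\le C$.

Tile $[-\beta,\beta]$ with cells of length $2M$, leaving at most one incomplete cell. If $\tilde V$ lies in a complete cell with centre $y$, translate the wavelets of $\phi$ by $y$, project them onto the step functions, and compute $y+\phi$. Truncate the result to $[\tilde V-d,\tilde V+d]$, where $d=M^{1/5}$. Otherwise output $\tilde V$. The projection preserves zero integrals and changes each coefficient by $o(1)$ in mean square when $|V-y|\le M$.

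There are three cases.

1. If $|\tilde V-V|>d$, the error is at most $2|\tilde V-V|$. This contributes at most $Cd^{-2}$.
2. If $|\tilde V-V|\le d$, but $V$ is in the incomplete cell or within $d$ of a cell boundary, the error is at most $2d$. This contributes at most $4d^2(d/M+M/\beta)$.
3. Otherwise the cell used is that of $V$, and truncation does not increase the error. Since $V$ is uniform in its own cell, this contributes at most $\int r_{M,\phi}\,d\nu+o(1)$.

Adding these proves the first assertion.

Revealing the cell of $V$ shows that $B_\beta\ge(1-M/\beta)B_M$. Thus $B_\beta\to\sup_MB_M$. Since $B_\beta(\nu)\le S_1(\nu,\nu)$, (7) follows. □

The next lemma replaces (8) by a posterior in the window model. Put
$$\nu_{t,k}=2^{-k}\sum_{m=1}^{2^k}\delta_{G_{t-mN^2}} .$$

**Lemma 4.** *Let $\log\beta$ be uniform on $[\log n,2\log n]$. The method can be coupled with the window model for $F=G_t$, with $k$ independent of that model, so that the following holds with probability $1-O(1/\log n)$. We have $\theta=x+sV$, and the density $v\mapsto s\hat\pi(x+sv)$ is within $\ell^{-1/3}$ of $\pi_{\nu_{t,k}}(\cdot\mid z)$ in $L^1$. Moreover,*
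$$R_t(\hat\theta,f)\le E\,S_1(\nu_{t,k},G_t)+o(1), \tag{13}$$
*where the expectation is over $k$ and $\beta$, and $R_t(\hat\theta,f)\le C\log(2+t)$ for all $t\ge0$.*

*Proof.* Consider an ideal window drawn as in Step 3, with $(s,\theta)$ in place of $(\hat s,\tilde\theta)$. Given $Y$, on $\mathcal E$, the laws of the actual and ideal windows differ in total variation by at most $C/\log n+|U|/n$. Couple them maximally given $Y$. The ideal window is then independent of $Y$, and it equals the actual one with probability $1-O(1/\log n)$.

For the ideal window put $\beta=b/s$ and $V=(\theta-x)/s$, and let $\varepsilon$ be the Haar coefficients of $W$. This realizes the window model. Let $\mathcal G$ be the event that $\mathcal E$ holds, the windows agree and $\|z\|\le n^4$. By (11), $\operatorname{pr}(\mathcal G^c)=O(1/\log n)$.

On $\mathcal G$, a change of variables gives, for $|v|\le\beta$ and $1\le m\le2^N$,
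$$\tau^{-1}\lambda^{-mH}X(\tilde\theta-\lambda^msv,\lambda^mb)=\xi_{G_{t-mN^2}}(v-\lambda^{-m}U)+O\{n^3(\lambda^ms)^\rho\}+O(\ell n^{3/2}\lambda^{-1/2}).$$
The two remainders come from $g$ and from the noise. Now $\lambda$ exceeds every fixed power of $\ell$, whereas
$$\log\lambda^m\le N^22^N=O(\ell^{1/10}).$$
Hence all windows lie in $[0,1]$, and $\lambda^{m(H-\hat H)}=1+O(\ell^{-9/10})$. By (11) and Lemma 2, the $m$th template in (8), divided by $\tau$, equals $\xi_{G_{t-mN^2}}(v)+O(\ell^{-1/2})$. Similarly $X(x,b)/\tau=z+O(\ell^{-1/2})$. Each exponent in (8) is therefore within $O(n^4\ell^{-1/2})$ of its ideal value. This proves the $L^1$ bound.

On $\mathcal E$ the normalized loss is at most $C(U^2+A^2)$, which gives the logarithmic bound on $R_t$. By the Cauchy–Schwarz inequality, $\mathcal E\setminus\mathcal G$ contributes $O\{(\log n)^{-1/2}\}$. The part of $\mathcal E$ on which $|\tilde\theta-\theta|>A\hat s$ contributes $O(A^{-2})$. On the rest of $\mathcal G$, the truncation in Step 4 does not increase the error. This proves (13). □

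The next lemma says that the present shape behaves as if it were drawn from the empirical law of its predecessors. Its energy argument is the one underlying selective prediction (Drucker, 2013; Qiao & Valiant, 2019).

**Lemma 5.** *Let $(F_m)_{m\in\mathbb Z}$ be a stationary sequence in $\mathcal K$. Let $k$ be independent of it and uniform on $\{1,\dots,N\}$, and put $\nu^k=2^{-k}\sum_{m=1}^{2^k}\delta_{F_{-m}}$. As $N\to\infty$, uniformly over such sequences and over $\beta$,*
$$E\,S_i(\nu^k,F_0)-E\,S_i(\nu^k,\nu^k)\to0\qquad(i=1,2,3).$$

*Proof.* Relative to the product of the uniform and standard normal laws, $(V,z)$ has density
$$p_F(v,z)=\exp\{\langle z,\xi_F(v)\rangle-\|\xi_F(v)\|^2/2\}.$$
Work in the $L^2$ space of this product measure restricted to $\|z\|\le n^4$. By (11), for large $n$ we have $\Gamma^{-1}\le p_F\le\Gamma$ there, where $\Gamma=\exp(n^8)\le N^{1/n}$.

For any function $p$ between these bounds, define $\Psi(p)(v,z)=w_i(\pi,v)$, where $\pi$ is the density proportional to $p(\cdot,z)$. For large $n$,
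$$\|\Psi(p)\|\le\Gamma,\qquad\|\Psi(p)-\Psi(\tilde p)\|\le\Gamma^2\|p-\tilde p\|.$$
The region $\|z\|>n^4$ has exponentially small probability under every $F$. So, with $p_\nu=\int p_F\,\nu(dF)$,
$$S_i(\nu,F)=\langle\Psi(p_\nu),p_F\rangle+o(1).$$

Write $a_m=p_{F_m}$, $A_j(m)=2^{-j}\sum_{l=1}^{2^j}a_{m-l}$ and $A_j=A_j(0)$. We must show that
$$E\langle\Psi(A_k),a_0-A_k\rangle\to0 .$$
Let $h=\lceil N^{1/4}\rceil$ and fix $k\ge h$. For $1\le l\le2^{k-h}$, stationarity gives
$$E\langle\Psi(A_k),a_0\rangle=E\langle\Psi\{A_k(-l)\},a_{-l}\rangle,$$
and $\|A_k(-l)-A_k\|\le2^{1-h}\Gamma$. Averaging over $l$ yields
$$|E\langle\Psi(A_k),a_0-A_k\rangle|\le2^{1-h}\Gamma^4+\Gamma\,E\|A_{k-h}-A_k\|. \tag{14}$$

Since $A_{j+1}=\{A_j+A_j(-2^j)\}/2$, stationarity and the parallelogram law give
$$E\|A_{j+1}-A_j\|^2=E\|A_j\|^2-E\|A_{j+1}\|^2 .$$
These terms sum to at most $\Gamma^2$. Hence
$$\frac1N\sum_{k=h}^NE\|A_{k-h}-A_k\|\le\frac hN\sum_{j=0}^{N-1}E\|A_{j+1}-A_j\|\le h\Gamma N^{-1/2}.$$
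The values $k<h$ contribute at most $2\Gamma^2h/N$. Since $\Gamma=N^{o(1)}$, averaging (14) over $k$ completes the proof. □

Stationarity gives $E\int r_{M,\phi}\,d\nu^k=E\,r_{M,\phi}(F_0)$. Lemmas 3 and 5 and (12) therefore imply
$$\begin{aligned}E\,S_1(\nu^k,F_0)&\le E\,r_{M,\phi}(F_0)+CM^{-2/5}+o(1),\\ E\,S_2(\nu^k,F_0)&=\int_0^1\chi+o(1),\qquad E\,S_3(\nu^k,F_0)\le C+o(1).\end{aligned} \tag{15}$$

*Proof of Theorem 2.* For (b), apply (15) to the stationary sequence $F_m=G_{t+mN^2}$, for which $\nu^k=\nu_{t,k}$. Use (13), minimize over $\phi$, and let $M\to\infty$. This gives the risk bound. By Lemma 4 and the second relation in (15), $\int_{-\infty}^\theta\hat\pi$ converges in law to the uniform distribution, which gives the coverage. The third relation and Chebyshev's inequality give the length.

For (a), the centring makes $Y[0,1]$ pure noise, independent of the Haar wavelet coefficients on $[0,1]$. Every estimate is thus a randomized function of wavelet coefficients. Tile $[\rho,1-\rho]$ with cells of length $2Ms$ and reveal the cell containing $\theta$. After rescaling, the coefficients follow (5) with $F\sim\nu_t$. The risk is therefore at least $(1-CMs)B_M(\nu_t)$. Take $M=s^{-1/2}$ and use (7). □

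*Proof of Theorem 1.* Discard the values $t\le T^{1/4}$. Cut each remaining stretch of $I$ on which $N$ is constant into blocks of length $4^NN^2=O(T^{1/4})$, and discard incomplete blocks. There are $O(\log T)$ stretches. By Lemma 4, the discarded set contributes $O(T^{1/4}\log^2T)=o(|I|)$ to the integrated risk. It is also negligible for (b).

In a block, fix $t_0$ in the initial subinterval of length $N^2$. Extend the finite sequence
$$G_{t_0+mN^2},\qquad 0\le m<4^N,$$
periodically, and shift it by a uniformly chosen $m$. The result is stationary. Its measure $\nu^k$ equals $\nu_{t_0+mN^2,k}$ unless $m<2^N$. This exception changes the expectations in (15) by $O(n^42^{-N})=o(1)$.

Average (15) over $t_0$ and over the blocks. We obtain (15) with $\operatorname{ave}_IE\,S_i(\nu_{t,k},G_t)$ on the left and $\operatorname{ave}_Ir_{M,\phi}(G_t)$ on the right, the averages being over the retained set. Lemma 4 now gives (b) and the first assertion of (a), as in the preceding proof. The second assertion of (a) follows from the continuity of $r_{M,\phi}$ and (6). □

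*Proof of Theorem 4.* Inequality (10) holds for each $B_M$, because revealing the profile cannot increase the Bayes risk. It passes to the limit by (7).

For $\alpha<1/2$,
$$c|v|^{2H}\le\|\Delta_vG\|^2\le C|v|^{2H}. \tag{16}$$
The upper bound follows from (2) by scaling. The lower bound follows from Lemma 1(ii), since $|DG(a,x)|\le\|\Delta_aG\|$. The laws $Q_{G,v}$ of (5) with $F=G$ and $V=v$ are therefore equivalent, with likelihood ratios
$$\Lambda_G(v)=\frac{dQ_{G,v}}{dQ_{G,0}}=\exp\Big\{\int\Delta_vG\,(dZ-G\,du)-\tfrac12\|\Delta_vG\|^2\Big\}.$$
Wavelets are dense in $L^2(\mathbb R)$, so these ratios are functions of the wavelet coefficients. Equivalence gives $P(G)\ge B_1(\delta_G)>0$.

By dominated convergence, $\Delta_vG\in L^2$ depends continuously on $G$. The joint law of $V$ and $dZ-G\,du$ is thus continuous in total variation. So $B_M(\delta_G)$ is continuous, and by (7) so is $P$.

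By (16) and the standard Gaussian maximal inequality, $W(\Delta_vG)$ is continuous in $v$ and is $O(|v|^H\log|v|)$ at infinity, almost surely. Hence
$$\log\Lambda_G(v)\le-c|v|\quad\text{for all large }|v|. \tag{17}$$
Let $\hat V_G=\int v\Lambda_G\big/\int\Lambda_G$ be the Pitman estimate, and let $\hat V_{G,M}$ be the same ratio with integrals over $[-M,M]$. When $V=My$ with $|y|<1$, translating the data by $V$ turns $\hat V_{G,M}-V$ into the ratio over $[-M-My,M-My]$ under $Q_{G,0}$. This ratio converges to $\hat V_G$, so Fatou's lemma gives $P(G)\ge\int\hat V_G^2\,dQ_{G,0}$. The reverse inequality holds because $\hat V_G$ has constant risk. Thus $P(G)$ is the Pitman risk.

*Part (a).* Consider (5) with $F=G\sim\mu$ and $|V|\le M$. For a smooth wavelet $\psi$,
$$e^{-j(1+\alpha)}Z\{\psi(e^{-j}\cdot)\}=\int\psi(u+e^{-j}V)\,G_{-j}(u)\,du+e^{-jH}\|\psi\|\varepsilon_j ,$$
with each $\varepsilon_j$ standard normal. Almost surely, this observable quantity is within $e^{-j/3}$ of $\int\psi G_{-j}$ for all large $j$.

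By Fubini's theorem, for Lebesgue-almost every $y$,
$$\sum_{j\ge0}\mu\Big(\Big|\int\psi G-y\Big|\le e^{-j/3}\Big)<\infty .$$
For such $y$, invariance and the Borel–Cantelli lemma show that thresholding the observable quantities at $y$ reproduces the symbols $e_j=1(\int\psi G_{-j}>y)$ with only finitely many errors.

The stationary process $(e_j)$ has zero entropy. For every $l$, the symbol $e_0$ is therefore almost surely a function of $(e_j)_{j\ge l}$. Apply that function to the observed symbols and let $l\to\infty$. This recovers $e_0$ exactly.

Varying $y$ and $\psi$ over countable dense sets recovers $G$ up to an additive constant, which does not affect wavelet coefficients. Revealing $G$ thus leaves the posterior of $V$ unchanged, and $B_M(\mu)=\int B_M(\delta_G)\,d\mu$. Letting $M\to\infty$ gives equality in (10). The second assertion follows from Theorem 1 and the continuity of $P$.

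*Part (b).* Suppose that the profile is not determined by its restriction to $|u|>1$. Draw $G$ and $G^*$ from $\mu$, conditionally independently given that restriction. They differ with positive probability, and $Q_{G,0}$ and $Q_{G^*,0}$ are equivalent.

Every rule satisfies
$$r_{M,\phi}(G)=B_M(\delta_G)+E(\phi-\hat V_{G,M})^2 .$$
Average this identity for $G$ and $G^*$, bound both laws below by their minimum, and use $(\phi-x)^2+(\phi-y)^2\ge(x-y)^2/2$. The resulting lower bound does not depend on $\phi$. The translation argument above and Fatou's lemma give
$$B(\mu)-\int P\,d\mu\ge\frac14E\int(\hat V_G-\hat V_{G^*})^2\,d(Q_{G,0}\wedge Q_{G^*,0}).$$
It remains to show that, for a given pair, $\hat V_G=\hat V_{G^*}$ almost surely forces $G=G^*$.

Choose $R\to\infty$ along a sequence on which $G_{-\log R}$ converges to some $G^\infty\in\mathcal K$. Then $G^*_{-\log R}$ has the same limit. As $G^\infty$ is not constant, there is a smooth compactly supported $\psi$ with $\int\psi'G^\infty=1$. Put $h_R(u)=R^{-\alpha}\psi(u/R)$. Then
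$$\frac d{dv}\langle h_R,\Delta_vG\rangle=\int\psi'(u)\,G_{-\log R}(u-v/R)\,du .$$
This is uniformly bounded, by (2) and $\int\psi'=0$, and it tends to $1$ for each $v$. Therefore $\langle h_R,\Delta_vG\rangle\to v$, with a bound proportional to $|v|$. The same holds for $G^*$.

By the Cameron–Martin theorem, the two Pitman estimates still agree almost surely after $\kappa h_R$ is added to the data, for every rational $\kappa$ and every $R$ in the sequence. This addition multiplies $\Lambda_G(v)$ by $\exp(\kappa\langle h_R,\Delta_vG\rangle)$. For small $|\kappa|$, (17) permits passage to the limit:
$$\frac{\int ve^{\kappa v}\Lambda_G(v)\,dv}{\int e^{\kappa v}\Lambda_G(v)\,dv}=\frac{\int ve^{\kappa v}\Lambda_{G^*}(v)\,dv}{\int e^{\kappa v}\Lambda_{G^*}(v)\,dv}.$$
The two Laplace transforms are thus proportional near zero, so $\Lambda_G$ and $\Lambda_{G^*}$ are proportional. Both are continuous and equal to $1$ at zero, so they coincide. The difference of their logarithms has variance $\|\Delta_v(G-G^*)\|^2$, which must vanish for all $v$. Since $G-G^*$ has compact support, $G=G^*$.

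*Part (c).* If $\eta$ has zero entropy, so does $\mu^\eta$, being a factor of its suspension flow. Part (a) then applies.

Conversely, the restriction of the profile to $|u|>1$ is determined by the uniform magnification and $(\eta_j)_{j\ge-1}$. If equality holds in (10), part (b) shows that these variables determine $\eta_{-2}$. The magnification is independent of $\eta$, so $\eta$ has zero entropy.

*Part (d).* In (9), let $\eta_{-i^2}$, for $i\ge1$, be fair coin tosses, and let all other $\eta_j$ vanish. Write $G=G^\eta$ and $G^0(u)=K_1u^\alpha1(u>0)$. Every realization has the single limit law $\delta_{G^0}$.

At $t_i=i^2\log2$ we have $G_{t_i}=F_i+\eta_{-i^2}\varphi$, where $F_i$ depends only on the other tosses and tends to $G^0$ uniformly in them. The total variation argument used for $P$ also shows that
$$B\big(\tfrac12\delta_{F_i}+\tfrac12\delta_{F_i+\varphi}\big)\to B\big(\tfrac12\delta_{G^0}+\tfrac12\delta_{G^0+\varphi}\big).$$
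Now $\varphi$ has compact support, and the proof of (b) used only that $G-G^*$ has compact support. The limit therefore exceeds $\{P(G^0)+P(G^0+\varphi)\}/2$ by some amount $2d>0$.

Apply Theorem 2(a) conditionally on the other tosses. For large $i$, at least one value of $\eta_{-i^2}$ gives
$$\bar R_{t_i}(\bar\theta,G)-P(G_{t_i})\ge d .$$
These events have probability at least $1/2$, so some realization belongs to infinitely many of them. □

*Proof of Theorem 3.* Take $T_i\to\infty$ and any $f_i\in\mathcal F(\Omega)$. Along a subsequence, the empirical laws of the magnified profiles over $[0,T_i]$ converge to an invariant measure on $\Omega$. Theorem 1 gives the upper bound. Theorem 2(a), applied to each invariant measure and averaged over $t$, gives the lower bound. The maximum is attained by upper semicontinuity, and it is positive for $\alpha<1/2$ by (10).

It remains to prove positivity for $\Omega=\mathcal K$ and $\alpha\ge1/2$. Let $\omega_j$, $j\in\mathbb Z$, be independent and uniform on $[-\kappa,\kappa]$. Let $\Phi$ interpolate linearly between the values $\Phi(2^j)=2^j(1+\omega_j)$. Define $G^\omega(u)=K_1\{\Phi^{-1}(u)\}^\alpha$ for $u>0$, and $G^\omega(u)=0$ otherwise. The slopes of $\Phi$ are within $3\kappa$ of $1$, so $G^\omega\in\mathcal K$ for small fixed $\kappa$. Magnification by an independent uniform $t\in[0,\log2]$ gives an invariant law $\mu$.

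For small $v>0$, put $\tilde\omega_j=\omega_j+2^{-j}v\,1(j\ge0)$. The laws of $\omega$ and $\tilde\omega$ differ in total variation by at most $v/\kappa$. The corresponding function $\tilde\Phi$ equals $\Phi+v$ on $[1,\infty)$. Hence $G^{\tilde\omega}$ and $G^\omega(\cdot-v)$ agree outside $[0,2]$ and differ by $O(v^\alpha)$ on it.

It follows that, with $F\sim\mu$, the laws of $Z$ at two sufficiently close values of $V$ are never mutually singular. So $V$ is not a function of $Z$, and $B(\mu)\ge B_1(\mu)>0$. □

*Proof of Theorem 5.* Here constants may also depend on $f_0$, the locations and the constants of each component. On $\mathcal E$ the noise at scale $a=\tau^{1/2}$ is at most $2\ell a^2=o(a^{3/2})$. If $q=0$, then $|Df|\le Ca^{3/2}$ and no point is marked for small $\tau$.

If $q\ge1$, Lemma 1(i) gives
$$|Df(a,x)|\le Ca^{3/2}\big/\min_i|x-\theta_i| ,$$
so every marked point is within $C/\ell$ of some $\theta_i$. Near $\theta_i$ the other components are Lipschitz. Lemma 1(ii) then supplies a marked point there, because $a^{\alpha_i+1/2}/(\ell a^{3/2})\to\infty$. Thus $\hat q=q$ on $\mathcal E$ for small $\tau$.

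The maximizer in the $i$th group is also the maximizer over a fixed neighbourhood of $\theta_i$, on which $f$ has the form (4). On $\mathcal E$, all later steps use only data from this neighbourhood. Lemmas 2 and 4, and hence the stated conclusions, apply unchanged. □
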